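\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Ne}{N_{\mathsf{ERM}}}
\newcommand{\Ni}{N_{\mathsf{IRM}}}
\newcommand{\Hp}{\mathcal{H}_{\Phi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}

\title{\textbf{Can Invariant Risk Minimization Win Under Covariate Shift?\\ A Tight Quadratic Separation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under covariate shift, empirical risk minimization (ERM) and invariant risk minimization (IRM) converge to the same predictor. Ahuja et al.\ proved similar sample complexity upper bounds for the two methods, concluded that neither clearly wins, and asked for a finer criterion. We give such a criterion for linear and kernel regression. Under a regularity condition on the spectrum, we determine the sample complexity of both methods on each instance, up to constant factors in the sample size and the accuracy. IRM can be quadratically more sample efficient than ERM, and its gain is never larger. In a $k$-dimensional example with two environments, IRM uses the optimal $\Theta(k)$ samples, whereas every learner that pools the data needs $\Omega(k^2)$. The gain depends on how the IRM penalty is estimated: the plug-in estimator attains it, while the paired estimator of the earlier analysis loses all of it.
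\end{abstract}

\section{Introduction}

A predictor can fit its training data by reading the background of an image, and then fail when the background changes \citep{geirhos}. This can happen even if the conditional law of the label given the features never changes. It is enough that the training data hold too little evidence against such a shortcut.

Invariant risk minimization (IRM) \citep{arjovsky} seeks further evidence by comparing training environments, yet it often does no better than empirical risk minimization (ERM) \citep{gulrajani}. \citet{ahuja} explained this by separating two cases. With confounders or anti-causal variables, ERM is biased and IRM is preferable. Under covariate shift both methods are consistent, and Proposition~4 of that paper gives them nearly the same sample complexity. That proposition compares two upper bounds, and the dialogue in its supplement leaves a finer comparison open. On which covariate shifts does IRM need fewer samples than ERM, and how many fewer?

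We call a linear predictor a \emph{shortcut} if its norm is noticeably smaller than that of the true predictor. A learner can spend the norm it saves on fitting noise, so it must rule out every shortcut. ERM detects a shortcut through its excess risk, which is quadratic in the error. The IRM constraint also has a term that is linear in the error. Our results, summarized in Table~\ref{tab}, measure what this term is worth.

\textbf{1) A criterion for each instance.} Let a shortcut have excess training risk $\Delta$ and population IRM penalty $R'$, and let $d$ be the effective dimension at the corresponding scale. ERM needs about $d/\Delta$ samples to rule it out, and IRM needs about $\min\{d/\Delta,1/R'\}$. The hardest shortcut determines the sample complexity (Propositions~\ref{upper} and~\ref{lower}).

\textbf{2) The largest gain is quadratic.} The criterion limits the gain of IRM to a quadratic one (Proposition~\ref{gap}). We construct a family that attains this limit. On it IRM is minimax optimal, and it has a quadratic advantage over \emph{every} learner that ignores the environment labels (Proposition~\ref{example}).

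\textbf{3) The estimator of the penalty matters.} The gain holds for the plug-in estimator. With the paired estimator of \citet{ahuja}, IRM has the sample complexity of ERM. The tie they found is therefore real for their estimator, but it does not extend to IRM in general.

\begin{table}[t]
\centering
\caption{Sample complexity under covariate shift, up to constants. $\Ne$ and $\Ni$ are defined in \eqref{defN}. The last column is the family of Proposition~\ref{example} with $\rho=1/2$, at a small constant accuracy.}
\label{tab}
\smallskip
\begin{tabular}{||l|c|c||}
\hline
\textbf{Method} & \textbf{General instance} & \textbf{Example}\\ \hline\hline
ERM & $\Ne$ & $\Theta(k^2)$\\
IRM, paired estimator & $\Ne$ & $\Theta(k^2)$\\
IRM, plug-in estimator & $\Ni$, where $\sqrt{\Ne}\lesssim\Ni\le\Ne$ & $\Theta(k)$\\ \hline
Any pooled or loss-based learner & & $\Omega(k^2)$\\
Any learner & & $\Omega(k)$\\ \hline
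\end{tabular}
\end{table}

\section{Related Works}

\textbf{IRM based works.} The closest work is \citet{ahuja}, whose constrained formulation we use. \citet{rosenfeld} and \citet{kamath} exhibit failures of IRM, and \citet{wald} show that interpolation can preclude invariance. \citet{parulekar}, \citet{fan} and \citet{zhou} give finite sample results for learning invariant structure. \citet{kostin} study the benefit of invariance when target samples are available. To our knowledge, no earlier work gives matching instance-wise bounds for IRM under covariate shift, or shows that IRM has a polynomial advantage there.

\textbf{Theory of covariate shift and side information.} \citet{ge} prove that maximum likelihood is minimax optimal for well-specified covariate shift. Their theorem has no environment labels and applies once the sample size exceeds a polynomial in the dimension and conditioning, so it is consistent with our separation. Constrained least squares can be suboptimal \citep{chatterjee}, also under covariate shift, where a tuned ridge penalty can repair it \citep{ma}. No pooled method repairs it in Proposition~\ref{example}. \citet{pechyony} construct a problem in which training-time side information improves the rate of ERM quadratically, using an algorithm designed for that information. Our question is what the IRM constraint achieves on a given instance.

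\textbf{Techniques.} The effective dimension and the estimates in Lemma~\ref{risk} are standard in kernel regression \citep{caponnetto}. The competition between shortcuts and memorized noise for a norm budget appears in \citet{sagawab}. Our lower bound additionally fits the noise in directions that the IRM constraint cannot see.

\section{Sample Complexity of IRM Under Covariate Shift}

\subsection{Invariant Risk Minimization}

We observe $N$ i.i.d.\ triples $(e_i,X_i,Y_i)$. The environment label equals $e\in\mathcal E_{tr}$ with probability $\pi^e$, and $\E^e$ denotes expectation given that label. The features lie in $\mathbb R^n$ or in a separable Hilbert space, so polynomial and kernel models are included. We write $\mathcal B_r$ for the closed ball of radius $r$ about the origin.

\begin{assumption}\label{model}
\textbf{Linear model with covariate shift.}
$Y=\Phi^{*\T}X+\varepsilon$, where $\|\Phi^*\|=1$ and $\|X\|\le1$. The noise is independent of $(e,X)$, with $\E\varepsilon=0$, $\E\varepsilon^2=\sigma^2>0$ and $|\varepsilon|\le1$. Every $\pi^e$ is at least $\pi_0>0$, and $X$ is not almost surely zero.
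\end{assumption}

We measure out-of-distribution (OOD) performance by the \emph{error} $\|\Phi-\Phi^*\|^2$. This is the largest excess square loss over all test distributions of $X$ on $\mathcal B_1$.

Let $\Sigma^e=\E^e[XX^\T]$ and $\Sigma=\sum_e\pi^e\Sigma^e$. Let $R^e(\Phi)=\E^e(\Phi^\T X-Y)^2$ and $R=\sum_e\pi^eR^e$. The excess training risk and the IRM penalty are
\begin{align*}
\Delta(\Phi)&=R(\Phi)-R(\Phi^*)=(\Phi-\Phi^*)^\T\Sigma(\Phi-\Phi^*),\\
R'(\Phi)&=\sum_e\pi^e\big(\partial_wR^e(w\Phi)|_{w=1}\big)^2=4\sum_e\pi^e\big(\Phi^\T\Sigma^e(\Phi-\Phi^*)\big)^2 .
\end{align*}

\textbf{Two estimators of the penalty.} Put $g_i(\Phi)=2\Phi^\T X_i(\Phi^\T X_i-Y_i)$, and let $n_e$ count the points from environment $e$. Define
\[
\hat R'(\Phi)=\sum_{e:\,n_e>0}\frac{n_e}{N}\Big(\frac1{n_e}\sum_{i:\,e_i=e}g_i(\Phi)\Big)^2,
\qquad
\tilde R'(\Phi)=\frac2N\sum_{(i,j)}g_i(\Phi)g_j(\Phi).
\]
The second sum is over disjoint consecutive pairs within each environment, with any leftover point dropped. \citet{ahuja} analyze the paired estimator $\tilde R'$ and mention estimators such as the plug-in $\hat R'$ as alternatives.

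Let $\hat R$ be the empirical square loss. All three of our learners minimize $\hat R(\Phi)+\lambda\|\Phi\|^2$ over a class $\Hp$. \emph{ERM} has no further constraint. \emph{IRM} imposes $\hat R'(\Phi)\le\epsilon$, and \emph{paired IRM} imposes $\tilde R'(\Phi)\le\epsilon$. The basic case is $\Hp=\mathcal B_1$ and $\lambda=0$.

\subsection{Matching Upper and Lower Bounds}

Fix an accuracy $0<\eta\le1/400$. The set of shortcuts is $\mathcal C=\{\Phi:\|\Phi\|^2\le1-\eta\}$. The effective dimension at scale $t>0$ is $d(t)=\tr\big(\Sigma(\Sigma+tI)^{-1}\big)$. Put $F(x)=d(x/\eta)/x$, with $F(0)=1/0=\infty$, and define
\begin{equation}\label{defN}
\Ne=\sup_{\Phi\in\mathcal C}F(\Delta(\Phi)),
\qquad
\Ni=\sup_{\Phi\in\mathcal C}\ \min\Big\{F(\Delta(\Phi)),\ \frac1{R'(\Phi)}\Big\}.
\end{equation}
Both depend only on $\eta$, $\Phi^*$ and the pairs $(\pi^e,\Sigma^e)$. Let $t_N$ be the unique solution of $d(t)=\eta Nt$, and let $d_N=d(t_N)$. Finally, let $\epsilon_N=2C_1/N$, where $C_1$ is the constant of Lemma~\ref{penalty} and depends only on $\pi_0$. Full proofs are in the supplement.

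\begin{proposition}\label{upper}
Let Assumption~\ref{model} hold and let $\Phi^*\in\Hp$. Suppose that either $\Hp\subseteq\mathcal B_1$ and $\lambda=0$, or $\Hp\subseteq\mathcal B_2$ and $\lambda=2t_N$. There is $C=C(\pi_0)$ such that in each case below, with probability at least $0.9$, every solution has error at most $800\eta$.
\begin{itemize}
\item ERM, if $N\ge C\Ne$.
\item Paired IRM with any slack $\epsilon\ge\tilde R'(\Phi^*)$, if $N\ge C\Ne$.
\item IRM with slack $\epsilon_N$, if $N\ge C\Ni$.
\end{itemize}
\end{proposition}

\textbf{Proof Sketch.} An inaccurate solution determines a shortcut on the segment joining it to $\Phi^*$. The IRM constraint is not convex, but its curvature along this segment is bounded by the excess risk. The shortcut therefore has both small excess risk and small penalty.

The version with weight decay shows that the radius of the class need not match $\|\Phi^*\|$. For the converse we use one more assumption.

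\begin{assumption}\label{spectrum}
\textbf{Regular spectrum.} For some $K,\beta>0$ and all $s\ge1$, $d(st_N)\le Ks^{-\beta}d_N$.
\end{assumption}

If the eigenvalues of $\Sigma$ are of order $j^{-1/\beta}$ with $0<\beta<1$, then $d(t)\asymp t^{-\beta}$ for $t\le1$. The assumption then holds, with $K$ independent of $N$ and $\eta$, whenever $t_N\le1$.

\begin{proposition}\label{lower}
Let Assumptions~\ref{model} and~\ref{spectrum} hold. There are $c,C>0$, depending only on $\pi_0,\sigma,K,\beta$, with the following property. Let $\eta\le c$, $d_N\ge C$, $\Hp=\mathcal B_1$ and $\lambda=0$. In each case below, with probability at least $0.9$, every solution has error greater than $c\eta$.
\begin{itemize}
\item ERM, if $N\le c\Ne$.
\item Paired IRM with any slack $\epsilon\ge\tilde R'(\Phi^*)+Cd_N/N$, if $N\le c\Ne$.
\item IRM with any slack $\epsilon\ge\epsilon_N$, if $N\le c\Ni$.
\end{itemize}
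On the same event, the error exceeds $c\eta^2$ for all classes $\Hp=\mathcal B_r$ and all $\lambda\ge0$ simultaneously.
\end{proposition}

\textbf{Proof Sketch.} We add to a hard shortcut a vector that fits the noise and is orthogonal to every $\Sigma^e\Phi^*$. The result is feasible, and its empirical risk is lower than that of every predictor near $\Phi^*$.

\textbf{Implications of Propositions~\ref{upper} and~\ref{lower}.} The two propositions determine the sample complexities, up to constant factors in the sample size and the accuracy. By \eqref{defN}, IRM rules out a shortcut sooner than ERM precisely when
\[
\frac{R'(\Phi)}{\Delta(\Phi)}\ \gg\ \frac1{d(\Delta(\Phi)/\eta)} .
\]
On $\mathcal B_1$ the left side is at most $4$. It measures the share of the excess risk that the environments expose, and in high dimension a small share suffices.

The condition on the paired slack covers the analysis of \citet{ahuja} for small $\eta$. They take $\epsilon\gtrsim N^{-1/2}$ and work on the event $\tilde R'(\Phi^*)\le\epsilon/2$, while $d_N/N\le\sqrt{\eta/N}$. The paired estimator fluctuates by $N^{-1/2}$ at $\Phi^*$, where the plug-in estimator is of order $N^{-1}$.

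\subsection{OOD Performance: ERM vs.\ IRM}

\subsubsection{How much can IRM gain?}

\begin{proposition}\label{gap}
Under Assumption~\ref{model},
\[
1\le\Ni\le\Ne\le16\eta\,\Ni^2
\qquad\text{and}\qquad
\Ne\ge d(\eta)/\eta^2 .
\]
If $\Phi^*=\sum_e\alpha_e\pi^e\E^e[XY]$ for a real vector $\alpha$, then $\Ni\le4\|\alpha\|^2/\eta^2$, whatever the spectrum.
\end{proposition}

\textbf{Implications of Proposition~\ref{gap}.} Suppose that IRM reaches error $c\eta$ with probability above $0.1$ from $N$ samples, under the conditions of Proposition~\ref{lower}. Then $N>c\Ni$, so ERM reaches error $800\eta$ from $O(\eta N^2)$ samples. The gain is at most quadratic. We illustrate the criterion on two models from \citet{ahuja}.

\textbf{An independent background: IRM wins.} As in their Figure~1(a), let $X=(X_1,X_2)$, where $X_1\in\mathbb R^m$ is causal and $X_2$ is centered and independent of $X_1$ in each environment. If the vectors $\E^e[X_1Y]$ span $\mathbb R^m$, the last condition of Proposition~\ref{gap} holds. Let the eigenvalues of $\Sigma$ be of order $j^{-1/\beta}$ with $0<\beta<1$. Over $\mathcal B_1$, IRM then has error $O(N^{-1/2})$ and ERM has error $\Omega(N^{-1/(2+\beta)})$. The exponents differ on a single fixed instance.

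\textbf{Shape and color: a tie.} Consider a noisy linear analogue of their CS-CMNIST data. Let $X=(X_1,X_2,V)/\sqrt3$ and $\Phi^*=(1,0,0)$. The shape $X_1$ and color $X_2$ are signs that disagree with probability $\psi^e\le1/2$, and $V\in\mathcal B_1$ is an independent centered background. Put $\bar\psi=\sum_e\pi^e\psi^e$. Every shortcut has first coordinate at most $1-\eta/2$, and hence $\Delta\ge\bar\psi\eta^2/6$.

The shortcut $(\frac12,\frac12,0)$ agrees with $\Phi^*$ when $X_1=X_2$ and predicts zero otherwise. It has $\Delta=\bar\psi/3$ and $R'=0$. By \eqref{F} below, $\Ni\ge\eta^4\Ne/4$. At a fixed accuracy the ratio is thus bounded, however the $\psi^e$ are chosen. This agrees with the tie that they observe experimentally.

\subsubsection{A quadratic separation from every pooled learner}

One might attribute the first illustration to poor regularization of ERM. The next family excludes that explanation.

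Let $U$ be uniform on $[-2,2]$ and let $V$ be uniform on the unit sphere of $\mathbb R^k$, independently. Let $\varepsilon$ have density $\cos^2(\pi y/2)$ on $[-1,1]$. For an unknown unit vector $a$ and $k^{-1/2}\le\rho\le1/2$, set
\begin{equation}\label{family}
\begin{gathered}
X=(U,V)/\sqrt5,\qquad \Phi^*=\Phi_a=(1,a)/\sqrt2,\qquad Z=U+a^\T V,\qquad Y=Z/\sqrt{10}+\varepsilon,\\
h=\sgn(Z)\sgn(a^\T V)\mathbf 1\{|Z|\le1\},\qquad
\mathbb P(e\mid X)=\tfrac12(1+e\rho h),\quad e\in\{-1,1\}.
\end{gathered}
\end{equation}
Here $Z$ is the causal feature, and $U$ is a measurement of it contaminated by the background $V$. The environments select for agreement or disagreement between $Z$ and that part of the background. They have equal probability, and their density ratio is at most $3$. The law of $(Z,Y)$ is the same in both, and so is the law of $V$.

Fix $\mathcal A\subset\{\pm k^{-1/2}\}^k$ with pairwise distances at least $1$ and $|\mathcal A|\ge\exp(k/8)$. Put $\mathcal H_{\mathcal A}=\{\Phi_a:a\in\mathcal A\}$. A learner is \emph{pooled} if it sees only the pairs $(X_i,Y_i)$. It is \emph{loss-based} if it sees only the labels $e_i$ and the losses $(\Phi^\T X_i-Y_i)^2$ for all $i$ and all $\Phi\in\mathcal H_{\mathcal A}$. Over this class, environment-reweighted ERM, group DRO \citep{sagawaa} and risk extrapolation \citep{krueger} are loss-based.

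\begin{proposition}\label{example}
There are universal $c,C>0$ such that the following hold in \eqref{family} for all $k\ge C$.
\begin{itemize}
\item If $N\ge Ck/\rho^2$, then for every $a\in\mathcal A$, with probability at least $0.9$, IRM with $\lambda=0$ and slack $\epsilon_N$ has error less than $1/8$. This holds over $\mathcal B_1$ and over $\mathcal H_{\mathcal A}$. In the latter case IRM returns $\Phi_a$ exactly.
\item If $N\le ck^2$, then for every pooled or loss-based learner there is an $a\in\mathcal A$ on which its error is at least $1/8$ with probability at least $3/4$.
\item If $N\le ck/\rho^2$, the same lower bound holds for every learner.
\end{itemize}
\end{proposition}

\textbf{Implications of Proposition~\ref{example}.} IRM is minimax optimal on this family at every shift strength $\rho$. Its gain over pooling is a factor of order $\rho^2k$, which ranges from a tie to the quadratic limit. The environment labels carry information about the direction $a$. The IRM constraint extracts this information, although the labels are independent of all the losses on $\mathcal H_{\mathcal A}$.

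The result also applies directly to the finite classes of \citet{ahuja}. Here $\log|\mathcal H_{\mathcal A}|\asymp k$, and every wrong hypothesis has excess training risk at least $1/(10k)$. Take $\rho=1/2$ and a target excess risk $\nu=1/(20k)$. Then ERM needs $\Omega(\log|\mathcal H_{\mathcal A}|/\nu)$ samples, whereas IRM needs $O(\log|\mathcal H_{\mathcal A}|+1/\nu)$.

\section{Conclusion}

Under covariate shift, IRM improves on ERM when its penalty exposes the shortcuts that have small excess risk. The improvement can be quadratic and, under the conditions of our lower bound, no larger. Our results concern exact minimizers, the square loss and a fixed number of environments. The instance-wise lower bound requires a regular spectrum and does not cover slacks below the stated thresholds. The lower bounds of Proposition~\ref{example} have neither restriction.

\section{Supplement}

\subsection{Preliminaries}

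The function $d$ is decreasing, while $t\,d(t)$ is increasing and at most $\tr\Sigma\le1$. Hence $F$ is decreasing and, for $L\ge1$,
\begin{equation}\label{F}
F(Lx)\ge\frac{F(x)}{L^2},\qquad F(x)\le\frac{\eta}{x^2},\qquad F\Big(\frac{d_N}N\Big)=N,\qquad \frac{d_N}N=\eta t_N\le\sqrt{\frac\eta N}.
\end{equation}
Define $G(\Phi)\in\mathbb R^{\mathcal E_{tr}}$ by $G^e(\Phi)=\pi^e\Phi^\T\Sigma^e(\Phi-\Phi^*)$. Then
\begin{equation}\label{G}
G^e(\Phi^*+v)=\pi^e\big(\Phi^{*\T}\Sigma^ev+v^\T\Sigma^ev\big),\qquad 4\|G\|^2\le R'\le\frac4{\pi_0}\|G\|^2 .
\end{equation}
Put $\hat\Sigma=\frac1N\sum_iX_iX_i^\T$ and $\hat c=\frac1N\sum_i\varepsilon_iX_i$, so that
\begin{equation}\label{expand}
\hat R(\Phi^*+v)-\hat R(\Phi^*)=v^\T\hat\Sigma v-2\hat c^\T v .
\end{equation}
For $t>0$ write $M_t=\Sigma+tI$ and $\|v\|_t^2=v^\T M_tv$.

\begin{lemma}\label{risk}
Fix $t\ge t_N$. With probability at least $0.98$, we have $\|M_t^{-1/2}\hat c\|^2\le100d(t)/N$ and, for all $v$,
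\[
v^\T\hat\Sigma v\le\tfrac32\|v\|_t^2,\qquad
\hat R(\Phi^*+v)-\hat R(\Phi^*)\ge\tfrac14v^\T\Sigma v-t\|v\|^2-400\,d(t)/N .
\]
\end{lemma}

\begin{proof}
We have $\|M_t^{-1/2}X\|^2\le1/t$ and $\E\|M_t^{-1/2}X\|^2=d(t)$. Therefore
\[
\E\|M_t^{-1/2}\hat c\|^2\le\frac{d(t)}N,\qquad
\E\big\|M_t^{-1/2}(\hat\Sigma-\Sigma)M_t^{-1/2}\big\|_F^2\le\frac{d(t)}{Nt}\le\eta\le\frac1{400}.
\]
By Markov's inequality, with probability at least $0.98$ the first claim holds and $|v^\T(\hat\Sigma-\Sigma)v|\le\frac12\|v\|_t^2$ for all $v$. This gives the second claim, and also $v^\T\hat\Sigma v\ge\frac12\|v\|_t^2-t\|v\|^2$. The third follows from \eqref{expand} and
$2|\hat c^\T v|\le20\sqrt{d(t)/N}\,\|v\|_t\le\frac14\|v\|_t^2+400d(t)/N$.
\end{proof}

\begin{lemma}\label{penalty}
There is $C_1=C_1(\pi_0)$ such that, if $N\ge400/\pi_0^2$, then with probability at least $0.98$, for all $\Phi\in\mathcal B_2$,
\[
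\hat R'(\Phi)\le C_1\big(R'(\Phi)+1/N\big),\qquad R'(\Phi)\le C_1\big(\hat R'(\Phi)+1/N\big).
\]
\end{lemma}

\begin{proof}
Let $\hat G^e=\frac1{2N}\sum_{i:e_i=e}g_i$ and $A^e=\frac1N\sum_{i:e_i=e}X_i(X_i,\varepsilon_i)^\T$. Then
\[
\hat G^e(\Phi)-G^e(\Phi)=\Phi^\T(A^e-\E A^e)(\Phi-\Phi^*,-1),\qquad \sum_e\E\|A^e-\E A^e\|_F^2\le2/N .
\]
With probability at least $0.99$, this gives $\|\hat G-G\|^2\le8000/N$ throughout $\mathcal B_2$. Also $\E\sum_e(n_e/N-\pi^e)^2\le1/N$, so with probability at least $0.99$ every $n_e/N$ is at least $\pi_0/2$. In that case $4\|\hat G\|^2\le\hat R'\le8\|\hat G\|^2/\pi_0$. Both claims follow from \eqref{G} and the triangle inequality.
\end{proof}

\subsection{Proofs for the Propositions}

\subsubsection{Proof of Proposition~\ref{upper}}

Write $t=t_N$ and work on the events of Lemmas~\ref{risk} and~\ref{penalty}. The latter applies because $N\ge C\Ni\ge C$; the bound $\Ni\ge1$ is proved independently in Proposition~\ref{gap}. In all three cases $\Phi^*$ is feasible. For IRM this follows from $R'(\Phi^*)=0$.

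Let $\hat\Phi=\Phi^*+v$ be a solution and put $p=-\Phi^{*\T}v$. For either choice of $(\Hp,\lambda)$, optimality gives
\[
\hat R(\hat\Phi)-\hat R(\Phi^*)\le2t(1-\|\hat\Phi\|^2)=4tp-2t\|v\|^2 .
\]
Together with Lemma~\ref{risk}, this yields
\[
\tfrac14v^\T\Sigma v+t\|v\|^2\le4tp+400\eta t .
\]
If $p\le100\eta$, then $\|v\|^2\le800\eta$, as required.

Suppose instead that $p>100\eta$. Then $\|v\|^2\le8p$ and $v^\T\Sigma v\le32tp$. Put $\theta=\eta/p<1/100$ and $\Phi_0=\Phi^*+\theta v$. This is a shortcut, since
\[
\|\Phi_0\|^2=1-2\eta+\theta^2\|v\|^2\le1-2\eta+8\theta\eta\le1-\eta .
\]
Moreover $\theta v^\T\Sigma v\le32d_N/N$, so $\Delta(\Phi_0)\le d_N/N$ and $F(\Delta(\Phi_0))\ge N$. For $C>1$ this contradicts $N\ge C\Ne$, which settles the first two cases.

For IRM, feasibility of $\hat\Phi$ and Lemma~\ref{penalty} give $R'(\hat\Phi)\le C_1(2C_1+1)/N$. By \eqref{G},
\[
G^e(\Phi_0)=\theta G^e(\hat\Phi)-\theta(1-\theta)\pi^ev^\T\Sigma^ev .
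\]
Hence $\|G(\Phi_0)\|\le\|G(\hat\Phi)\|+\theta v^\T\Sigma v\le\|G(\hat\Phi)\|+32\sqrt{\eta/N}$. It follows that $R'(\Phi_0)\le C'/N$ for some $C'=C'(\pi_0)\ge1$. Thus $\Ni\ge N/C'$, a contradiction when $C>C'$. \qed

\subsubsection{Proof of Proposition~\ref{lower}}

Write $t=t_N$ and $M=M_t$. Choose $0<\gamma\le\pi_0/4$ with $200\gamma+20\sqrt\gamma\le\sigma^2/400$, and $s\ge1$ with $400Ks^{-\beta}\le\sigma^2/400$. Set
\[
c=\min\{\gamma^2/2,\ \pi_0/16,\ \sigma^2/(400s)\}.
\]
In each case there is a shortcut $\Phi_0=\Phi^*+u$ with $F(\Delta_0)>N/\gamma^2$, where $\Delta_0=\Delta(\Phi_0)$. By \eqref{F}, $\Delta_0\le\gamma d_N/N$. In the IRM case we may also require $R'(\Phi_0)\le\gamma/N$. The choice of $\Phi_0$ does not depend on the data.

\textbf{Step 1: the events.} Let $P$ be the orthogonal projection onto the orthogonal complement of the vectors $M^{-1/2}\Phi_0$ and $M^{-1/2}\Sigma^e\Phi^*$, $e\in\mathcal E_{tr}$. Put
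\[
z=PM^{-1/2}\hat c=\frac1N\sum_iW_i,\qquad W_i=\varepsilon_iPM^{-1/2}X_i .
\]
The $W_i$ are i.i.d.\ and centered, with $\|W_i\|^2\le1/t$. Their covariance $\Gamma$ satisfies $\Gamma\preceq I$. Since $|\mathcal E_{tr}|\le1/\pi_0$ and $d_N\ge C$,
\[
\tau:=\tr\Gamma\ge\sigma^2(d_N-|\mathcal E_{tr}|-1)\ge\sigma^2d_N/2 .
\]
The variable $N\|z\|^2$ has mean $\tau$. Its variance is at most
\[
\frac1N\E\|W_1\|^4+2\|\Gamma\|_F^2\le\frac{\tau}{Nt}+2\tau\le3\tau,
\]
because $Nt=d_N/\eta\ge1$. By Chebyshev's inequality, $N\|z\|^2\ge\tau/2$ except with probability $12/\tau\le0.01$.

We also apply Lemma~\ref{risk} at $t$ and at $st$, and Markov's inequality to $u^\T\hat\Sigma u$ and $(\hat c^\T u)^2$. With probability at least $0.93$, the conclusions of the lemma hold at both scales and
\begin{equation}\label{events}
\frac{\sigma^2d_N}{4N}\le\|z\|^2\le\frac{100d_N}N,\qquad u^\T\hat\Sigma u\le100\Delta_0,\qquad|\hat c^\T u|\le10\sqrt{\Delta_0/N}.
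\end{equation}

\textbf{Step 2: a competitor with small empirical risk.} Let $\xi=M^{-1/2}z/20$ and $\Phi_1=\Phi_0+\xi$. By construction, $\xi$ is orthogonal to $\Phi_0$ and to every $\Sigma^e\Phi^*$. Also
\[
\hat c^\T\xi=\frac{\|z\|^2}{20},\qquad\|\xi\|_t^2=\frac{\|z\|^2}{400}\le\frac{d_N}{4N},\qquad\|\xi\|^2\le\frac\eta4 .
\]
Thus $\|\Phi_1\|^2\le1-3\eta/4$. By \eqref{expand}, \eqref{events} and $d_N\ge1$,
\begin{align*}
\hat R(\Phi_1)-\hat R(\Phi^*)
&\le2u^\T\hat\Sigma u+2|\hat c^\T u|+3\|\xi\|_t^2-\|z\|^2/10\\
&\le(200\gamma+20\sqrt\gamma)\frac{d_N}N-\frac{\|z\|^2}{20}\ \le\ -\frac{\sigma^2d_N}{100N}.
\end{align*}
If $\|v\|^2\le c\eta$, then Lemma~\ref{risk} at scale $st$ and Assumption~\ref{spectrum} give
\[
\hat R(\Phi^*+v)-\hat R(\Phi^*)\ge-(sc+400Ks^{-\beta})\frac{d_N}N\ge-\frac{\sigma^2d_N}{200N}.
\]
So $\Phi_1\in\mathcal B_1$ has strictly smaller empirical risk than every predictor with error at most $c\eta$.

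A predictor with error at most $c\eta^2\le\eta^2/16$ also has squared norm at least $1-\eta/2>\|\Phi_1\|^2$. Any ball $\mathcal B_r$ containing it therefore contains $\Phi_1$, which has a strictly smaller objective for every $\lambda\ge0$. This proves both claims for ERM. For the other learners it remains to show that $\Phi_1$ is feasible.

\textbf{Step 3: feasibility for IRM.} Since $\xi$ is orthogonal to $\Sigma^e\Phi^*$, \eqref{G} gives
$G^e(\Phi_1)-G^e(\Phi_0)=\pi^e(2u^\T\Sigma^e\xi+\xi^\T\Sigma^e\xi)$. Hence
\[
\|G(\Phi_1)-G(\Phi_0)\|\le\Delta_0+2\xi^\T\Sigma\xi\le d_N/N\le\sqrt{\eta/N},
\]
and $R'(\Phi_1)\le(2\gamma+8\eta)/(\pi_0N)\le1/N$. Lemma~\ref{penalty} applies because $N\ge d_N^2\ge C^2$. Except with a further probability $0.02$, it gives $\hat R'(\Phi_1)\le\epsilon_N$.

\textbf{Step 4: feasibility for paired IRM.} Put $v=u+\xi$, $m_i=\Phi^{*\T}X_i$ and $\delta_i=v^\T X_i$. Then $|\delta_i|\le2$ and
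\[
g_i(\Phi_1)/2=-m_i\varepsilon_i+(m_i-\varepsilon_i)\delta_i+\delta_i^2 .
\]
In $g_ig_j$, the terms of degree at least two in $(\delta_i,\delta_j)$ are $O(\delta_i^2+\delta_j^2)$, with a universal constant. Therefore
\begin{gather*}
\tilde R'(\Phi_1)=\tilde R'(\Phi^*)+b^\T v+O(v^\T\hat\Sigma v),\\
b=-\frac8N\sum_{(i,j)}\big[m_j\varepsilon_j(m_i-\varepsilon_i)X_i+m_i\varepsilon_i(m_j-\varepsilon_j)X_j\big].
\end{gather*}
Given all $(e_i,X_i)$, the summands of $b$ are independent and centered. Hence $\E(b^\T y)^2\le512\,y^\T\Sigma y/N$ for every fixed $y$. Except with a further probability $0.02$, Markov's inequality gives
\[
|b^\T u|=O\big(\sqrt{\Delta_0/N}\big),\qquad\|M^{-1/2}b\|=O\big(\sqrt{d_N/N}\big).
\]
We also have $|b^\T\xi|\le\|M^{-1/2}b\|\,\|\xi\|_t$ and $v^\T\hat\Sigma v\le200\Delta_0+3\|\xi\|_t^2$. Thus $b^\T u$, $b^\T\xi$ and $v^\T\hat\Sigma v$ are all $O(d_N/N)$, and $\tilde R'(\Phi_1)\le\tilde R'(\Phi^*)+Cd_N/N\le\epsilon$. \qed

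\subsubsection{Proof of Proposition~\ref{gap}}

The inequality $\Ni\le\Ne$ is immediate. Let $\Phi_0$ minimize the continuous convex function $\Delta$ over the ball $\mathcal C$, with value $\Delta_*$. Since $(1-\eta)\Phi^*\in\mathcal C$, we have $\Delta_*\le\eta^2\|\Sigma\|\le\eta^2$. Hence
\[
d(\eta)/\eta^2\le F(\Delta_*)=\Ne\le\eta/\Delta_*^2 .
\]
For $\Phi\in\mathcal B_1$, the Cauchy--Schwarz inequality and $\Phi^\T\Sigma^e\Phi\le1$ give $R'(\Phi)\le4\Delta(\Phi)$. If $\Delta_*=0$, both complexities are therefore infinite. Otherwise $d(\Delta_*/\eta)\ge d(\|\Sigma\|)\ge1/2$. Evaluating \eqref{defN} at $\Phi_0$ gives $\Ni\ge1/(4\Delta_*)\ge1$, and so $\Ne\le16\eta\Ni^2$.

For the last claim, note that $\E^e[XY]=\Sigma^e\Phi^*$. Any shortcut $\Phi=\Phi^*+u$ satisfies
\[
\frac\eta2\le|\Phi^{*\T}u|=\Big|\sum_e\alpha_e\big(G^e(\Phi)-\pi^eu^\T\Sigma^eu\big)\Big|\le\|\alpha\|\big(\|G(\Phi)\|+\Delta(\Phi)\big).
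\]
If $\|G(\Phi)\|\ge\eta/(4\|\alpha\|)$, then $1/R'(\Phi)\le4\|\alpha\|^2/\eta^2$. Otherwise $\Delta(\Phi)\ge\eta/(4\|\alpha\|)$, and \eqref{F} gives $F(\Delta(\Phi))\le16\|\alpha\|^2/\eta\le4\|\alpha\|^2/\eta^2$. \qed

\subsubsection{Proof of Proposition~\ref{example}}

\textbf{The family.} By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $\exp(-k/8)$ of the cube. Greedy selection therefore produces $\mathcal A$. Distinct elements of $\mathcal H_{\mathcal A}$ have squared distance at least $1/2$, so an estimate with error less than $1/8$ identifies $a$.

Given $V$, the variable $Z$ has density $1/4$ throughout $[-1,1]$. Consequently $\E[h\mid V]=\E[h\mid Z]=0$. It follows that $\pi^{\pm1}=1/2$, that $e$ is independent of $V$, and that $e$ is independent of $Z$. Assumption~\ref{model} holds with $\Sigma=\operatorname{diag}(4/15,\,I_k/(5k))$.

\textbf{Upper bound.} Let $\mu=\E|a^\T V|$. The second moment of $a^\T V$ is $1/k$ and its fourth moment is at most $3/k^2$, so H\"older's inequality gives $\mu\ge(3k)^{-1/2}$. We have $\E[hZ^2]=0$ and $\E[hZV]=\mu a/4$. Using $U=Z-a^\T V$,
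\[
\sum_e\pi^e\E^e[XY]=\frac1{\sqrt2}\Big(\frac4{15},\frac a{5k}\Big),\qquad
\sum_ee\,\pi^e\E^e[XY]=\frac{\rho\,\E[hZX]}{\sqrt{10}}=\frac{\rho\mu}{4\sqrt{50}}(-1,a).
\]
Now $(1,a)=x(\frac4{15},\frac a{5k})+y(-1,a)$, where $x=2/(\frac4{15}+\frac1{5k})\le7.5$ and $y=1-\frac x{5k}\in[0,1]$. Proposition~\ref{gap} thus applies with $\|\alpha\|=O(\sqrt k/\rho)$, and $\Ni=O(k/(\rho^2\eta^2))$. Proposition~\ref{upper} with $\eta=10^{-4}$ proves the first claim.

\textbf{Lower bounds.} We use Fano's inequality in the following form. If $\mathsf{KL}(P_a\|Q)\le\kappa$ for all $a\in\mathcal A$, then any estimator based on $N$ i.i.d.\ observations identifies a uniformly random $a$ with probability at most $(N\kappa+\log2)/\log|\mathcal A|$.

Replace $Y$ by the equivalent observation $\bar Y=Y-U/\sqrt{10}=\zeta+\varepsilon$, where $\zeta=a^\T V/\sqrt{10}$. The noise density is $f=\phi^2$, where $\phi(y)=\cos(\pi y/2)\mathbf 1\{|y|\le1\}$ is $2$-Lipschitz. Its translate $f_\zeta$ therefore satisfies $(f_\zeta-f)^2\le32\zeta^2f+32\zeta^4$.

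On $[-2,2]$ define the density $q=(1-1/k)f+1/(4k)$. Then $q\ge\max\{f/2,1/(4k)\}$ and $|f-q|\le1/k$. Hence
\[
\mathsf{KL}(f_\zeta\|q)\le\int_{-2}^2\frac{(f_\zeta-q)^2}q\le\int_{-2}^2\frac{64\zeta^2f+64\zeta^4+2/k^2}{q}=O\Big(\zeta^2+k\zeta^4+\frac1k\Big).
\]
The expectation over $V$ is $O(1/k)$. The pooled law of $X$ does not depend on $a$. Let $Q$ draw $X$ from that law and $\bar Y$ independently from $q$. Fano's inequality with $\kappa=O(1/k)$ and $\log|\mathcal A|\ge k/8$ proves the claim for pooled learners.

The loss of $\Phi_{a'}$ is $\big((a'-a)^\T V/\sqrt{10}-\varepsilon\big)^2$, a function of $(V,\varepsilon)$. The label $e$ is independent of this pair. A pooled learner can therefore simulate the entire input of a loss-based learner, by computing the losses and drawing the labels with fair coins. The same lower bound follows.

For an arbitrary learner, extend $Q$ by an independent uniform label. Under $P_a$, the variables $e$ and $\bar Y$ are independent given $X$. The label adds at most $\rho^2\E h^2\le\rho^2$ to the divergence. Thus $\kappa=O(1/k+\rho^2)=O(\rho^2)$, which proves the last claim. \qed

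\textbf{The remaining entries of Table~\ref{tab}.} In \eqref{family}, $1/(6t)\le d(t)\le1/t$ for $t\ge1/k$. If $N\le k^2$, then $t_N\ge1/k$. So Assumption~\ref{spectrum} holds with $K=6$ and $\beta=1$, and $d_N\ge\sqrt{\eta N/6}$.

The shortcut $(1,(1-2\eta)a)/\sqrt2$ has $\Delta=2\eta^2/(5k)$, which gives $\Ne\ge k^2/(3\eta^2)$. Every shortcut has $\Delta\ge\eta^2/(20k)$, and $d\le k+1$, which gives $\Ne\le40k^2/\eta^2$. For a small fixed $\eta$, Propositions~\ref{upper} and~\ref{lower} now give $\Theta(k^2)$ for ERM and for paired IRM over $\mathcal B_1$.

\end{document}
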